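# A Short Proof of the Sampling Rate of Maximum Correlation Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Reeves and Gastpar found the sampling rate at which the maximum correlation estimator recovers all but a given fraction of a sparsity pattern. Their setting has Gaussian sampling vectors and noise, linear sparsity, and coefficients whose empirical distribution and average power converge. This paper gives a short proof of their formula, including the converse. The main step is a finite-length inequality: with two or more samples, every event for the normalized correlations is at most three times as likely as it is for a scaled copy of the signal in white Gaussian noise. The formula then follows from Chebyshev's inequality at a single threshold.

## 1 Introduction

A simple way to locate the $k$ non-zero entries of a vector $\mathbf{x}\in\mathbb{R}^n$ from $m$ noisy samples

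$$\mathbf{Y}=\mathbf{A}\mathbf{x}+\mathbf{W} \tag{1}$$

is to select the $k$ entries of $\mathbf{A}^T\mathbf{Y}$ with the largest magnitudes. Fletcher, Rangan, and Goyal [3] studied exact recovery by this *maximum correlation* (MC) estimator. Reeves and Gastpar [1, Theorem 1] allowed a fraction $\alpha$ of errors and gave the precise ratio $m/n$ required when $\mathbf{A}$ is Gaussian and $k$ is proportional to $n$.

The formula is stated without proof in [1]. It is proved in [2, Theorem 3] through an asymptotic decoupling result that also covers non-Gaussian i.i.d. matrices. For Gaussian matrices, a more direct route is the conditioning argument of Bayati and Montanari [4], stopped after the first iteration. On that route one discards a projection term, replaces random scale factors by their limits, and obtains the limiting empirical distribution for continuous test functions. One must then pass to indicator functions and to a threshold that depends on the data.

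The work closest in method is that of Joseph and Barron [5] on sparse superposition codes (see also [6, Lemma 3.1]). They write the normalized correlations as a chi-distributed multiple of the signal plus a correlated Gaussian vector. Their *method of nearby measures* [5, Appendix B] replaces this vector by a white one, at the price of a factor $\sqrt{1+\mathsf{SNR}}$ in probability. The chi variable remains as a random gain shared by the signal coordinates and has to be controlled separately. We borrow both the representation and the use of a bounded density ratio. The latter is also a familiar tool in finite-blocklength coding [7].

The contribution of this paper is to remove the random gain and the correlation in one step. If the noise is appended to $\mathbf{A}$ as an extra column, the Gaussian part of the correlation vector lacks exactly one direction, and the chi variable lies along that direction. A chi density is at most three times a shifted standard normal density. Exchanging the two supplies the missing direction and leaves independent coordinates with a fixed gain, so there are no approximation errors to estimate. An elementary counting inequality, for which we claim no novelty, then disposes of the data-dependent threshold. Table 1 compares the approaches. As in [1], the matrix is Gaussian throughout.

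| Approach | Description of the correlations | Left to control before they can be treated as independent |
|---|---|---|
| Conditioning [4] | Signal plus Gaussian noise plus a small term | The small term and random scale factors |
| Nearby measures [5] | Random gain and white noise, up to a factor $\sqrt{1+\mathsf{SNR}}$ | The random gain |
| This paper | Fixed gain and white noise, up to a factor $3$ | Nothing |

Table 1: Reductions of the correlation vector to a scalar Gaussian model, for a fixed signal and a Gaussian matrix.

## 2 Problem Formulation

### 2.1 Notation

Vectors and matrices are written in boldface. The standard normal density is $\varphi$ and its upper tail is $Q$. For $Z\sim\mathcal{N}(0,1)$ and $t\ge0$, let

$$G(\mu,t):=\mathbb{P}(|\mu+Z|\le t)=1-Q(t-\mu)-Q(t+\mu).$$

This function is continuous, even in $\mu$, and increases from $0$ to $1$ in $t$. For $t>0$ it decreases strictly to $0$ in $\mu\ge0$, because $\partial_\mu G=\varphi(t+\mu)-\varphi(t-\mu)<0$ when $\mu>0$.

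### 2.2 Sampling Rate and Distortion

The model is that of [1]. In (1), the entries of $\mathbf{A}$ are i.i.d. $\mathcal{N}(0,1/n)$, the noise is $\mathcal{N}(0,I_m)$, and $\mathbf{A},\mathbf{W},\mathbf{x}$ are independent. The support $K$ of $\mathbf{x}$ is a uniformly random set of size $k$. The non-zero values $s_1,\dots,s_k$ are the *sparsity coefficients*, and we put

$$F_n(u):=\frac1k\sum_{i=1}^k\mathbf{1}(s_i^2\le u).$$

We take $m\ge2$ and let $n\to\infty$ with $k/n\to\Omega\in(0,1)$ and $m/n\to\rho\in[0,\infty)$.

The distortion of an estimate $\hat K$ and the error probability at level $\alpha\in[0,1]$ are

$$d(K,\hat K):=\max\big(|K\setminus\hat K|,\,|\hat K\setminus K|\big),\qquad P_e^{(n)}(\alpha):=\mathbb{P}\big(d(K,\hat K)>\alpha k\big).$$

The coefficients may be deterministic or random. For random coefficients, the probability includes their distribution, and convergence assumptions need only hold in probability. For coefficients ranging over a set, $P_e^{(n)}$ is the supremum over the set, and convergence assumptions apply to every admissible sequence. This case reduces to that of a single sequence by choosing coefficients within $1/n$ of the supremum.

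### 2.3 Estimator

For $\mathbf{z}\in\mathbb{R}^n$, let $\mathrm{top}(\mathbf{z})$ be the set of indices of the $k$ largest values $|z_i|$, with ties broken by index. Positive scaling does not change this set, so the MC estimate is

$$\hat K=\mathrm{top}(\mathbf{V}),\qquad \mathbf{V}:=\sqrt n\,\mathbf{A}^T\mathbf{Y}/\|\mathbf{Y}\|.$$

The *sampling rate function* $\rho_{MC}(\alpha)$ is the infimum of the rates $\rho$ at which this estimate has $P_e^{(n)}(\alpha)\to0$, with $\inf\emptyset=\infty$.

## 3 Results

For $0<\alpha\le1-\Omega$, define the positive threshold

$$t_\alpha:=Q^{-1}\!\left(\frac{\alpha\Omega}{2(1-\Omega)}\right).$$

The main theorem of [1] is the case $\mathsf{SNR}=\Omega P$ of the following statement.

**Theorem 1.** *Suppose that $F_n$ converges weakly to a non-random distribution function $F$ with mean $P\in(0,\infty)$, and that $\|\mathbf{x}\|^2/n$ converges to a constant $\mathsf{SNR}<\infty$. Let*

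$$\alpha_0:=\frac{(1-\Omega)F(0)}{1-\Omega+\Omega F(0)}.$$

*For $\alpha_0<\alpha\le1-\Omega$, the rate $\rho_{MC}(\alpha)$ is the unique solution $\rho\geq 0$ of*

$$\int G\!\left(\sqrt{\frac{\rho\,u}{1+\mathsf{SNR}}},\;t_\alpha\right)dF(u)=\alpha. \tag{2}$$

*The error probability tends to $0$ at every larger rate and to $1$ at every smaller rate. Outside this range, $\rho_{MC}(\alpha)=\infty$ for $\alpha\le\alpha_0$ and $\rho_{MC}(\alpha)=0$ for $\alpha>1-\Omega$.*

The statement spells out two points that are implicit in [1]. First, the average power must converge. In [1] it is identified with $\Omega P$ directly after the theorem, and in [2] its convergence is Assumption S3. Section 4 shows that the formula can fail under weak convergence alone.

Second, equation (2) must determine a rate. It has no solution for $\alpha$ outside $(\alpha_0,1-\Omega]$, and in the excluded case $P=0$ it does not involve $\rho$. When $F$ has no atom at zero, $\alpha_0=0$.

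The Gaussian and bounded cases treated in [1] are consequences of Theorem 1.

**Corollary 1** (Gaussian Sparsity Coefficients)**.** *For i.i.d. $\mathcal{N}(0,P)$ coefficients with $P>0$, and for $0<\alpha\le1-\Omega$,*

$$\rho_{MC}(\alpha)=\frac{1+\Omega P}{P}\left[\left(\frac{t_\alpha}{Q^{-1}\big(\frac{1-\alpha}{2}\big)}\right)^2-1\right]. \tag{3}$$

**Theorem 2** (Bounded Sparsity Coefficients)**.** *Let $0<B\le C<\infty$ and $0<\alpha\le1-\Omega$. In the worst case over coefficients with $B\le s_i^2\le C$, the rate $\rho_{MC}(\alpha)$ is the unique solution $\rho\ge0$ of*

$$\sup_F\int G\!\left(\sqrt{\frac{\rho\,u}{1+\Omega P_F}},\;t_\alpha\right)dF(u)=\alpha, \tag{4}$$

*where $F$ ranges over the distributions on $[B,C]$ and $P_F$ is the mean of $F$.*

## 4 Illustration of Results

By (2), the sampling rate is $1+\mathsf{SNR}$ times a quantity that depends only on $(\alpha,\Omega,F)$. To see the effect of this factor, compare the coefficient vectors

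$$(1,1,\dots,1)\qquad\text{and}\qquad(\sqrt n,1,\dots,1).$$

In both cases $F_n$ converges weakly to the point mass at $1$, so $P=1$. The first has $\mathsf{SNR}=\Omega$, whereas the second has $\mathsf{SNR}=1+\Omega$. For every $0<\alpha<1-\Omega$, the single large coefficient therefore multiplies the required rate by $(2+\Omega)/(1+\Omega)$. In particular, the weak limit $F$ does not by itself determine the sampling rate.

## 5 Proofs

### 5.1 Two Lemmas

The first lemma is the only place where the sampling matrix enters.

**Lemma 1.** *Fix $\mathbf{x}\in\mathbb{R}^n$ and $m\ge2$. Let $\gamma_n:=(m-1)/(n+\|\mathbf{x}\|^2)$ and $\mathbf{Z}\sim\mathcal{N}(0,I_n)$. For every Borel set $E\subseteq\mathbb{R}^n$,*

$$\mathbb{P}(\mathbf{V}\in E)\le3\,\mathbb{P}\big(\sqrt{\gamma_n}\,\mathbf{x}+\mathbf{Z}\in E\big).$$

*Proof.* The $m\times(n+1)$ matrix $\mathbf{H}:=[\sqrt n\,\mathbf{A},\ \mathbf{W}]$ has i.i.d. standard normal entries. Define the unit vector $\mathbf{v}:=(\mathbf{x},\sqrt n)/\sqrt{n+\|\mathbf{x}\|^2}$ and the projection $\Pi:=I-\mathbf{v}\mathbf{v}^T$. Put $R:=\|\mathbf{H}\mathbf{v}\|$ and $\boldsymbol{\Theta}:=\mathbf{H}\mathbf{v}/R$. Since $\mathbf{H}\mathbf{v}$ is a positive multiple of $\mathbf{Y}$, the vector $\mathbf{V}$ consists of the first $n$ coordinates of

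$$\mathbf{H}^T\boldsymbol{\Theta}=R\,\mathbf{v}+(\mathbf{H}\Pi)^T\boldsymbol{\Theta}. \tag{5}$$

The arrays $\mathbf{H}\Pi$ and $\mathbf{H}\mathbf{v}$ are jointly Gaussian and uncorrelated, hence independent. Conditionally on $\mathbf{H}\mathbf{v}$, the unit vector $\boldsymbol{\Theta}$ is fixed, so the last term of (5) has law $\mathcal{N}(0,\Pi)$. In particular, that term is independent of $R$.

Let $r_0:=\sqrt{m-1}$. If $R$ is replaced in (5) by an independent $\mathcal{N}(r_0,1)$ variable, the sum has law $\mathcal{N}(r_0\mathbf{v},I_{n+1})$. Its first $n$ coordinates are then distributed as $\sqrt{\gamma_n}\,\mathbf{x}+\mathbf{Z}$. It therefore suffices to show that the density $p$ of $R$ satisfies $p(r)\le3\varphi(r-r_0)$.

Since $\mathbf{H}\mathbf{v}\sim\mathcal{N}(0,I_m)$, we have $p(r)\propto r^{m-1}e^{-r^2/2}$ on $r>0$. Thus $(\log p)'(r_0)=0$ and $(\log p)''(r)=-1-r_0^2/r^2$. The second derivative is at most $-1$ for all $r>0$, and at least $-2$ for $r\ge r_0$. These two bounds give, respectively,

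$$p(r)\le p(r_0)\,e^{-(r-r_0)^2/2}\qquad\text{and}\qquad 1\ge p(r_0)\int_{r_0}^\infty e^{-(r-r_0)^2}dr=\frac{\sqrt\pi}{2}\,p(r_0).$$

Hence $p(r)\le2\sqrt2\,\varphi(r-r_0)\le 3\varphi(r-r_0)$. ∎

The second lemma compares selection of the $k$ largest entries with selection by a fixed threshold.

**Lemma 2.** *Let $|K|=k$, $\mathbf{z}\in\mathbb{R}^n$, $t\ge0$, and $T:=\{i:|z_i|>t\}$. Then $d(K,\mathrm{top}(\mathbf{z}))$ lies between $M:=|K\setminus T|$ and $N:=|T\setminus K|$.*

*Proof.* The set $J:=\mathrm{top}(\mathbf{z})$ has size $k$, so $d=|K\setminus J|=|J\setminus K|$. Both $T$ and $J$ are initial segments of the indices sorted by decreasing $|z_i|$, so one contains the other. If $T\subseteq J$, then $N\le d\le M$. If $J\subseteq T$, then $M\le d\le N$. ∎

### 5.2 Proof of Theorem 1

**Step 1: The distortion converges.** By assumption, $\gamma_n\to\gamma:=\rho/(1+\mathsf{SNR})$. For $t\ge0$, define the continuous functions

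$$a(t):=\frac{1-\Omega}{\Omega}\,2Q(t),\qquad b(t):=\int G(\sqrt{\gamma u},t)\,dF(u).$$

The function $a$ decreases strictly to $0$, while $b$ increases from $0$ to $1$. They therefore cross at a unique point $\tau>0$. Let $D:=a(\tau)=b(\tau)>0$.

Let $M$ and $N$ be the counts of Lemma 2 for the vector $\sqrt{\gamma_n}\,\mathbf{x}+\mathbf{Z}$ at threshold $\tau$, where $\mathbf{Z}$ is independent of $\mathbf{x}$. Apply Lemma 1 conditionally on $\mathbf{x}$, and then Lemma 2. For every $\varepsilon>0$, this gives

$$\mathbb{P}\left(\Big|\frac{d(K,\hat K)}k-D\Big|>\varepsilon\right)\le3\,\mathbb{P}\left(\Big|\frac Mk-D\Big|>\varepsilon\right)+3\,\mathbb{P}\left(\Big|\frac Nk-D\Big|>\varepsilon\right). \tag{6}$$

Given $\mathbf{x}$, each count is a sum of at most $n$ independent indicators. The conditional variances of $M/k$ and $N/k$ are thus at most $n/k^2\to0$. Their conditional means are

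$$\int G(\sqrt{\gamma_nu},\tau)\,dF_n(u)\to b(\tau)=D\qquad\text{and}\qquad\frac{n-k}{k}\,2Q(\tau)\to a(\tau)=D.$$

The first limit holds because the law of $\gamma_nu$ under $F_n$ converges weakly to that of $\gamma u$ under $F$, and $G$ is bounded and continuous. For random coefficients it holds in probability, by the continuous mapping theorem. Chebyshev's inequality now shows that the right side of (6) tends to $0$. Consequently,

$$P_e^{(n)}(\alpha)\to0\ \text{ if }D<\alpha,\qquad P_e^{(n)}(\alpha)\to1\ \text{ if }D>\alpha. \tag{7}$$

**Step 2: Solving for the rate.** Let $0<\alpha\le1-\Omega$, and write $h(\rho)$ for the left side of (2). Then $b(t_\alpha)=h(\rho)$ and $a(t_\alpha)=\alpha$. Both $D-\alpha=a(\tau)-a(t_\alpha)$ and $h(\rho)-\alpha=(b-a)(t_\alpha)$ have the sign of $t_\alpha-\tau$. Hence

$$\operatorname{sign}(D-\alpha)=\operatorname{sign}(h(\rho)-\alpha). \tag{8}$$

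Since $P>0$, we have $F(0)<1$. By the properties of $G$ and dominated convergence, $h$ is continuous and strictly decreasing, with

$$h(0)=1-\frac{\alpha\Omega}{1-\Omega}\ge\alpha,\qquad\lim_{\rho\to\infty}h(\rho)=F(0)\,h(0).$$

The limit is less than $\alpha$ exactly when $\alpha>\alpha_0$. In that case (2) has a unique solution. By (7) and (8), the error probability tends to $0$ above this solution and to $1$ below it.

It remains to treat the other values of $\alpha$. If $0<\alpha\le\alpha_0$, then $h(\rho)>\alpha$, and so $D>\alpha$, at every rate. The inequality $D>\alpha$ also holds for $\alpha=0$. In both cases $\rho_{MC}(\alpha)=\infty$. Finally, at level $1-\Omega$ we have $h(\rho)\le h(0)=1-\Omega$, so (8) gives $D\le1-\Omega$ at every rate. Thus $\rho_{MC}(\alpha)=0$ for $\alpha>1-\Omega$. ∎

**Remark.** For a deterministic sequence with $F_n\to F$ weakly and $\alpha_0<\alpha<1-\Omega$, the condition $\|\mathbf{x}\|^2/n\to\Omega P$ is necessary for the formula in [1]. Weak convergence gives $\liminf\|\mathbf{x}\|^2/n\ge\Omega P$. If the condition fails, the power therefore tends to some $L\in(\Omega P,\infty]$ along a subsequence. There the proof applies with $\gamma=\rho/(1+L)$, and shows that $\rho_{MC}(\alpha)$ exceeds the value in [1] by a factor of at least $(1+L)/(1+\Omega P)$.

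### 5.3 Proof of Corollary 1

By the law of large numbers, Theorem 1 applies with $\mathsf{SNR}=\Omega P$ and $\alpha_0=0$. For independent $S\sim\mathcal{N}(0,P)$ and $Z\sim\mathcal{N}(0,1)$, the left side of (2) equals

$$\mathbb{P}\big(|\sqrt\gamma\,S+Z|\le t_\alpha\big)=1-2Q\!\left(\frac{t_\alpha}{\sqrt{1+\gamma P}}\right),\qquad\gamma=\frac{\rho}{1+\Omega P}.$$

Setting this equal to $\alpha$ gives (3). ∎

### 5.4 Proof of Theorem 2

Write $h_F(\rho)$ for the integral in (4). It is jointly continuous in $(F,\rho)$ and strictly decreasing in $\rho$, and the distributions on $[B,C]$ form a weakly compact set. The supremum is therefore attained, and it is continuous and strictly decreasing in $\rho$. It is at least $\alpha$ at $\rho=0$. It is also at most $G\big(\sqrt{\rho B/(1+\Omega C)},t_\alpha\big)$, which tends to $0$ as $\rho\to\infty$. So (4) has a unique solution $\rho^*$.

Suppose that $\rho>\rho^*$, and take any admissible sequence of coefficients. Every subsequence has a further subsequence along which $F_n$ converges weakly to some $F$ on $[B,C]$, and hence $\|\mathbf{x}\|^2/n\to\Omega P_F$. Since $h_F(\rho)<\alpha$, the proof of Theorem 1 shows that the error probability tends to $0$ along it. The error probability thus tends to $0$ for every admissible sequence, and so also in the worst case.

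Suppose that $\rho<\rho^*$. Choose $F$ with $h_F(\rho)>\alpha$, and let $s_i^2$ be its $i/(k+1)$ quantile. Then $F_n\to F$ and $\|\mathbf{x}\|^2/n\to\Omega P_F$, so the error probability tends to $1$ by Theorem 1. ∎
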